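# Epistemic Learning of Ontologies: Weak Learners and Few Examples Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ozaki and Troquard proposed learning ontologies from entailments with epistemic membership queries and example queries. Their main theorem equates polynomial learnability in this model and in Angluin's exact model. We show that, for polynomial query learnability, the equivalence extends to much weaker learners. Suppose that an algorithm with random positive examples and membership queries finds, with inverse polynomial probability, a small set of true axioms entailing an inverse polynomial fraction of the examples. Then a deterministic epistemic learner identifies the whole target against an adversarial oracle. It needs only $O(n/\log n)$ example queries for a target of $n$ bits, however long the examples are, and this bound is optimal. If one-way functions exist, the passage from weak to epistemic learning fails for polynomial time. We also correct the treatment of negative counterexamples in the original theorem, and derive consequences for $\mathcal{EL}$ and its fragments.

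## 1 Introduction

An ontology records the knowledge of a domain as a finite set of axioms, often in a description logic such as $\mathcal{EL}$ [3]. Experts can seldom write these axioms down, but they can judge whether a proposed axiom is true. Exact learning [1] from entailments [8,12] models the resulting dialogue. The learner asks whether a statement follows from the expert's *target* ontology (a membership query), or submits a whole hypothesis and receives a counterexample (an equivalence query).

Ozaki and Troquard [14] replace equivalence queries by *example queries*. In their *epistemic* model the expert, or *oracle*, keeps track of what the learner knows. On request, it supplies a true statement that the learner does not know yet. The statement need not be helpful.

*Example 1.* Ines is an expert on bees, and her ontology contains
$$\mathsf{Bee}\sqsubseteq \mathsf{Insect}\sqcap\exists \mathsf{parent}.\mathsf{Bee}.$$
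When Omar asks for examples, she may tell him $\mathsf{Bee}\sqsubseteq\exists\mathsf{parent}.\mathsf{Insect}$, then $\mathsf{Bee}\sqsubseteq\exists\mathsf{parent}.\exists\mathsf{parent}.\mathsf{Insect}$, and so on. To end this sequence, Omar has to think of a general axiom himself and have it confirmed.

The main result of [14, Theorem 3] states that polynomial learnability is the same in the exact and epistemic models. To apply it, one needs a learner that already copes with an adversarial oracle and identifies the target completely. We ask whether a far more modest ability is enough.

*Example 2.* Omar is handed a long list of statements that Ines accepts. He only wants a few axioms, confirmed by her, from which one percent of the list follows.

Our first contribution is that this ability is enough when we count queries (Theorem 1). Call a hypothesis *sound* if it follows from the target. We show that polynomial query epistemic learnability coincides with probably approximately correct (PAC) learnability with membership queries and sound hypotheses. It even coincides with the weak version, in which accuracy and success probability are only inverse polynomial. In contrast, ordinary PAC learning is strictly easier than exact learning [4,13].

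Our second contribution concerns the number of example queries. The simulation in [14] spends one per equivalence query, so their number may be any polynomial in the sizes of the target and the examples. We reduce it to $O(n/\log n)$, where $n$ is the bit size of the target (Theorem 1). This is optimal already for the fragment $\mathcal{EL}_{\sf lhs}$ (Theorem 3). Moreover, in each learnable framework, example queries match equivalence queries with *arbitrary* hypotheses up to an additive $\log n$ (Theorem 4).

The theorem of [14] also needs a correction. It holds when the resources of the exact learner are measured against its *positive* counterexamples, a model we denote by $\mathrm{EXACT}^+$. It fails when negative counterexamples count too (Proposition 1). Figure 1 shows the resulting picture. Our strengthening concerns query complexity; Theorem 2 shows that the equivalence with PAC learning fails for running time if one-way functions exist. Section 5 applies the results to $\mathcal{EL}$.

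$$
\begin{array}{c}
\text{WEAK SOUND PAC}\;=\;\text{SOUND PAC}\;=\;\text{EPISTEMIC}\;=\;\text{EXACT}^+\;\subsetneq\;\text{EXACT}\\[4pt]
\text{EPISTEMIC}\;=\;\text{EPISTEMIC with }O(n/\log n)\text{ example queries}
\end{array}
$$

**Fig. 1.** Classes of polynomial query learnable frameworks. All models allow membership queries.

Learning from positive examples and membership queries without false positives is Valiant's original model [16]. Hanneke et al. [9] characterise it by *query compression schemes*, to which our summarisers (Definition 3) are closely related. Their hypotheses are arbitrary sets, and their condition does not imply epistemic learnability (Remark 1).

Polynomial query exact learning was characterised through certificates and halving by Hellerstein et al. [11] and Hegedüs [10]; see also [7]. For a finite class with $2^{O(n)}$ targets, this gives $O(n)$ equivalence queries. Bshouty et al. [6] save a logarithmic factor, with unrestricted hypotheses, by first asking membership queries until the remaining targets nearly agree. Our algorithm uses these ideas. The main new step is Lemma 2, which extracts from a weak learner a small ontology expressing what the remaining targets agree on.

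## 2 Learning with epistemic reasoning

We first recall the exact and epistemic models, and then define the weaker learners.

### 2.1 The exact and epistemic models

A *learning framework* is a pair $\mathfrak F=(X,L)$. Here $X$ is a set of formulas of some logic, called *examples*, and $L$ is a set of finite satisfiable subsets of $X$, called *targets*. A *hypothesis* is any finite subset of $X$. For ontologies, $X$ is the set of axioms of the language; the proof of [14, Theorem 3] likewise identifies hypotheses with sets of examples. An example $x$ is *positive* for $l\in L$ if $l\models x$, and *negative* otherwise. We assume that $X$, $L$ and entailment are decidable, which serves only to make our learners computable.

Examples are encoded as non-empty bit strings. The *size* $|x|$ of an example is its length, and the size $|h|$ of a set is the sum of the sizes of its elements. We write $\#h$ for cardinality. There are fewer than $2^{k+1}$ examples of size at most $k$, and at most $4^k$ hypotheses of size at most $k$. Logarithms are binary.

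A multi-agent framework in the sense of [14] is a family of frameworks, and it is learnable when each member is. So we consider one learner $j$ and one oracle with target $l$. As in [12], the learner may be given the signature $\Sigma$ of the target. Then $X$ consists of axioms over $\Sigma$, $L$ consists of ontologies with signature $\Sigma$, and one algorithm and one polynomial must serve all $\Sigma$. Our constructions are uniform in $\Sigma$, so we leave it implicit.

A *membership query* $x\in X$ is *confirmed* if $l\models x$ and *rejected* otherwise. An *equivalence query* with hypothesis $h$ returns 'yes' if $h\equiv l$. Otherwise it returns a *counterexample*, that is, an example entailed by exactly one of $h$ and $l$.

In the epistemic model, the oracle adds the formula $\mathbf K_jx$ ('$j$ knows $x$') to its theory whenever it confirms or supplies $x$. Let $H$ be the set of these examples, called the *memory*. Then $l\models H$ and, as observed in [14],
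$$l\wedge\bigwedge_{x\in H}\mathbf K_jx\models \mathbf K_jy\quad\text{iff}\quad H\models y.$$
Indeed, all worlds accessible to $j$ satisfy $H$. Conversely, if $H\not\models y$, take a model of $l$ and a model of $H$ violating $y$ as two mutually accessible worlds. We can therefore state the protocol in terms of $H$.

**Definition 1 (Epistemic queries [14]).** *Initially $H=\emptyset$. A $\mathbf K$-membership query is a membership query whose input is added to $H$ if confirmed. An example query returns an arbitrary $x\in X$ with $l\models x$ and $H\not\models x$, and adds it to $H$. If there is no such $x$, it returns 'you finished'.*

An *epistemic learner* is a deterministic algorithm that uses these queries, eventually receives 'you finished', and halts only then. At that point $H\equiv l$. An *exact learner* uses membership and equivalence queries, eventually receives 'yes' to an equivalence query, and halts only then. This last convention loses nothing: a learner can submit its output or, if only queries are counted, a smallest equivalent hypothesis.

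The *cost* of a run is the total size of the inputs to its queries, each query counting at least 1. Throughout, $n=\max(2,|l|)$, and $m$ is the maximum of 2 and the sizes of the examples *returned by the oracle* so far. (If the learner's own queries counted towards $m$, it could raise its budget at will.) A learner is *polynomial query*, or *polynomial time*, if at every step its cost, or running time, is bounded by a polynomial in $n$ and $m$. The learner is not given $n$.

We write *exact*$^+$ when the bound holds with only positive counterexamples counting towards $m$. This makes no difference for learners whose hypotheses are always sound. Nor does it when all examples have size polynomial in $n$, as for propositional clauses over the signature of the target.

### 2.2 Weak learners

The following algorithms may be randomised and may ask membership queries. They are given upper bounds $N$ and $M$ on the sizes of the target and of the relevant examples.

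**Definition 2 (Sound PAC learner).** *The learner draws independent examples from an unknown distribution $D$ on the positive examples of size at most $M$, and outputs a hypothesis $h$. Let $D(h)=D(\{x\mid h\models x\})$. Its resources are the number of draws, the cost of its queries, and $|h|$. The following must hold for every target $l$ with $|l|\le N$ and every such $D$.*

- *A sound PAC learner, given also $\varepsilon,\delta\in(0,1)$, uses resources polynomial in $N,M,1/\varepsilon,1/\delta$. With probability at least $1-\delta$, we have $l\models h$ and $D(h)\ge1-\varepsilon$.*
- *A weak sound PAC learner uses resources at most $q=q(N,M)$, for some polynomial $q$. With probability at least $1/q$, we have $l\models h$ and $D(h)\ge 1/q$.*

The task of Example 2 involves no unknown distribution.

**Definition 3 (Summariser).** *A summariser with polynomial $p$ receives $N$, $M$ and a non-empty set $S$ of examples of size at most $M$. Whatever answers it gets, its membership queries cost at most $p(N,M)$. If $|l|\le N$ and $l\models S$, then the expected fraction of $S$ entailed by the set of confirmed queries is at least $1/p(N,M)$.*

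The set $S$ may be exponentially large, and reading it is free. Enlarging $p$ preserves the definition. We thus assume that $p$ has non-negative integer coefficients and that $p(N,M)\ge M$.

## 3 Epistemic, exact and PAC polynomial learnability

We begin with the form of [14, Theorem 3] that its proof supports. The two simulations are those of Ozaki and Troquard.

**Lemma 1.** *A framework is polynomial query (resp. time) exact$^+$ learnable if, and only if, it is polynomial query (resp. time) epistemically learnable.*

*Proof.* Membership queries are passed on in both directions.

($\Rightarrow$) To answer an equivalence query $h$, ask a $\mathbf K$-membership query for each element of $h$. A rejected element is a negative counterexample. If none is rejected, then $h\subseteq H$, and we ask an example query. It either ends the run or returns a positive counterexample. The positive counterexamples are exactly the examples returned by the oracle, so the polynomial bound carries over.

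($\Leftarrow$) Maintain $H$ and replace each example query by the equivalence query $H$. Since $l\models H$, all counterexamples are positive and are legal replies to the example query. The answer 'yes' corresponds to 'you finished'. If the simulated learner has so far incurred cost $q$, then $|H|\le q(m+1)$. ∎

The first simulation may hand back a rejected axiom, whose length the learner chose itself. In the exact model, this can increase the learner's budget. The effect is real.

Recall that $\mathcal{EL}$ concepts are built from concept names and $\top$ using $C\sqcap D$ and $\exists r.C$. An inclusion $C\sqsubseteq D$ says that every element of $C$ belongs to $D$. For a word $u=r_1\dots r_k$ of role names, $\exists u.C$ abbreviates $\exists r_1.\cdots\exists r_k.C$.

**Proposition 1.** *There is a set $X$ of $\mathcal{EL}$ inclusions such that, with all finite subsets of $X$ as targets, the framework is polynomial time exactly learnable but not polynomial query epistemically learnable.*

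*Proof.* For each $u\in\{r,s\}^+$, let $X$ contain
$$x_u:\ A\sqsubseteq B\sqcap\exists r.A\sqcap\exists s.A\sqcap\exists t.\exists u.B,\qquad y_u:\ A\sqsubseteq\exists u.B .$$
For every hypothesis $h$:

- $h\models x_u$ iff $x_u\in h$;
- $h\models y_u$ iff $h$ contains $y_u$ or some $x_v$.

The 'if' directions are clear. For the first 'only if', take an element in $A$ and $B$ with an $r$-loop and an $s$-loop. For each $x_v\in h$, attach to it a fresh path labelled $tv$ and ending in $B$. For the second, take an element in $A$ and attach, for each $y_v\in h$, a fresh path labelled $v$ and ending in $B$.

Suppose an exact learner knows some $x_v\in l$, or knows that $l$ contains no $x_v$. Starting from $\{x_v\}$ or $\emptyset$ respectively, it can finish by adding counterexamples to its hypothesis, since each of them belongs to $l$.

To obtain this knowledge, let $u_1,u_2,\dots$ enumerate $\{r,s\}^+$ by length. In round $k$, ask the membership queries $x_{u_k}$ and $y_{u_k}$. If the first is confirmed or the second rejected, the knowledge is obtained, and this happens for some $k$. Otherwise ask the equivalence query $\{x_{r^k}\}$. A positive counterexample is some $x_v\in l$, and a negative counterexample $y_v$ shows that $l$ contains no $x_u$. The only other possible counterexample is $x_{r^k}$, after which we start round $k+1$. Then $m\ge k$, so the time used is polynomial in $n$ and $m$ at every step.

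Against an epistemic learner, fix $k$. Confirm every $y_v$, reject every $x_v$, and answer example queries with some $y_v\notin H$ where $v$ has length $k$. The first $2^k-1$ answers are legal for some target $\{x_u\}$ with $u$ of length $k$, while $n,m=O(k)$. ∎

We now state the main result.

**Theorem 1.** *For every learning framework $\mathfrak F$, the following are equivalent.*

1. *$\mathfrak F$ is polynomial query exact$^+$ learnable.*
2. *$\mathfrak F$ is polynomial query epistemically learnable.*
3. *$\mathfrak F$ has a sound PAC learner.*
4. *$\mathfrak F$ has a weak sound PAC learner.*
5. *$\mathfrak F$ has a summariser.*
6. *For every integer $c\ge1$, $\mathfrak F$ has a polynomial query epistemic learner whose number of example queries is at most*
$$\frac{12\,n}{c\log n}+2\log n+2 .$$

The essential implication is (5)$\Rightarrow$(6). Given a finite non-empty set $V$ of targets and $0<\eta<1/2$, call an example *common* if at least $(1-\eta)\#V$ members of $V$ entail it. Call it *rare* if at most $\eta\,\#V$ do.

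We would like to summarise the common examples. However, there may be no target that entails them all, and then the summariser promises nothing. We therefore sample polynomially many targets. They are few enough to share half of the examples to be summarised, yet too many for the summariser to tell apart.

**Lemma 2.** *Suppose $\mathfrak F$ has a summariser, and let $p=p(N,M)$ be its bound. Let $V$ be a non-empty set of targets of size at most $N$, and let $0<\eta\le 1/(8p^3)$. Assume that every example of size at most $p$ is common or rare. Then there is a set $G$ of common examples, with $|G|\le4p^2(M+1)$, that entails every common example of size at most $M$.*

*Proof.* Let $U$ be any non-empty set of common examples of size at most $M$. We claim that some set $Y$ of common examples with $|Y|\le p$ entails at least $\#U/(4p)$ elements of $U$.

Put $R=2p^3$, so that $R\eta\le1/4$. Draw $l_1,\dots,l_R$ independently and uniformly from $V$, and let
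$$S=\{x\in U\mid l_i\models x\text{ for all }i\}.$$
Each $x\in U$ is missing from $S$ with probability at most $R\eta\le 1/4$. By Markov's inequality, $\#S<\#U/2$ has probability at most $1/2$.

For an example $x$ of size at most $p$, say that index $i$ *deviates on* $x$ if $x$ is common and $l_i\not\models x$, or $x$ is rare and $l_i\models x$. For fixed $x$, these events are independent and each has probability at most $\eta$. So more than $p$ indices deviate on $x$ with probability at most
$$\binom{R}{p+1}\eta^{p+1}\le(R\eta)^{p+1}\le4^{-(p+1)}.$$
There are fewer than $2^{p+1}$ such examples, so this happens for some $x$ with probability less than $2^{-(p+1)}\le1/4$. Hence we can fix $l_1,\dots,l_R$ such that

- (a) $\#S\ge\#U/2$;
- (b) at most $p$ indices deviate on any example of size at most $p$.

Run the summariser on $N,M,S$ with random bits $\omega$. Let $f_i(\omega)$ be the fraction of $S$ entailed by the confirmed queries when the answers are given by $l_i$. Since $l_i\models S$, we have $\mathbb E[f_i]\ge1/p$. Let $f(\omega)$ be the same fraction in the *majority run*, in which a query is confirmed iff it is common.

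For fixed $\omega$, the majority run has at most $p$ queries, each of size at most $p$. By (b), at most $p^2$ indices deviate on one of these queries. For every other index $i$, the run with $l_i$ is identical to the majority run, so $f_i(\omega)=f(\omega)$. All values lie in $[0,1]$, and thus
$$\frac1R\sum_{i=1}^Rf_i(\omega)\le f(\omega)+\frac{p^2}{R}=f(\omega)+\frac1{2p}.$$
Taking expectations gives $\mathbb E[f]\ge1/(2p)$. Choose $\omega$ with $f(\omega)\ge1/(2p)$, and let $Y$ be the set of queries confirmed in its majority run. These are common, and $|Y|\le p$. By (a), $Y$ entails at least $\#U/(4p)$ elements of $U$, proving the claim.

Now start with all common examples of size at most $M$. Repeatedly apply the claim to those not yet entailed, and let $G$ be the union of the sets $Y$ obtained. After $4p(M+1)$ applications, fewer than $2^{M+1}e^{-(M+1)}<1$ examples would remain. So at most that many applications are needed, and $G$ is as required. ∎

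Algorithm 1 uses Lemma 2 to make example queries informative. It depends on the summariser only through the polynomial $p$. At any moment, $V_N$ denotes the set of targets of size at most $N$ that entail $H$ and entail no query rejected so far. To 'query' an example means to ask a $\mathbf K$-membership query.

**Algorithm 1.** Epistemic learner with parameter $c$.

```
 1  N := 2
 2  loop
 3      M := m²;  query every example of size at most log M
 4      while V_N is empty do N := 2N
 5      V := V_N;  p := p(N,M);  η := 1/(8 p³ N^c)
 6      if some x with |x| ≤ p is neither common nor rare then
 7          query x
 8      else
 9          find a set G as in Lemma 2 by exhaustive search
10          query every element of G
11          if all of them were confirmed then
12              ask an example query
13              if the answer is 'you finished' then return H
```

**Lemma 3.** *If $\mathfrak F$ has a summariser with polynomial $p$, then Algorithm 1 satisfies (6). Its cost is bounded by a polynomial of degree $c+O(1)$, where the constant depends only on $p$.*

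*Proof.* Once $N\ge n$, the target belongs to $V_N$. So $N$ takes values among $2,4,\dots,2^J$, where $J=\lceil\log n\rceil$ and $2^J<2n$. For fixed $N$, the set $V_N$ can only shrink.

Call an example returned in Line 12 *long* if its size exceeds $M$, and *short* otherwise. Every iteration that does not end the run is of one of four kinds.

- (i) Line 7 is executed. Either answer removes more than $\eta\,\#V$ targets from $V$.
- (ii) An element of $G$ is rejected. It is common, so at most $\eta\,\#V$ targets remain.
- (iii) A short example $x$ is returned. Since $G\subseteq H$ at that time, $G\not\models x$, so $x$ is not common. As $|x|\le M\le p$, it is rare, and at most $\eta\,\#V$ targets remain.
- (iv) A long example is returned.

*Long examples.* Each long example at least squares $m$. Thus $\log M\ge2^k$ in the iteration that returns the $k$-th one. If $\log M\ge n$, then Line 3 puts every axiom of $l$ into $H$, and no example can be returned. So $2^k<n$, and there are fewer than $\log n$ long examples.

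*Short examples.* Fix $N$. In Line 5 of the $k$-th iteration of kind (iii) with this $N$, we have
$$1\le\#V\le4^N N^{-c(k-1)}.$$
Hence $k\le1+2N/(c\log N)$. We also have $\sum_{i=1}^J2^i/i\le3\cdot2^J/J$, by inspection for $J\le3$ and by induction thereafter. The number of short examples is therefore at most
$$J+\frac2c\sum_{i=1}^J\frac{2^i}{i}\le\log n+1+\frac{12\,n}{c\log n}.$$
Adding the long examples and the final query gives the bound in (6).

*Cost.* Consider any moment of the run. With the current value of $m$, put
$$p_*=p(2n,m^2),\qquad \eta_*=\frac{1}{8p_*^3(2n)^c}.$$
Each earlier iteration of kinds (i)–(iii) multiplied $\#V_N$ by at most $1-\eta_*$. So there were at most $1+2N/\eta_*$ of them for each $N$, and $O(n/\eta_*)$ iterations in total. One iteration costs $O(m^2\log m+p_*^2m^2)$. This gives the claimed polynomial bound.

Finally, the number of example queries is bounded, so $m$ changes only finitely often. The bound on the number of iterations then shows that the algorithm halts. ∎

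*Proof of Theorem 1.* Lemma 1 gives (1)$\Leftrightarrow$(2), and Lemma 3 gives (5)$\Rightarrow$(6). The implications (6)$\Rightarrow$(2) and (3)$\Rightarrow$(4) are immediate.

For (2)$\Rightarrow$(3) we use Angluin's sampling argument [1]. Let $q=q(N,M)$ bound the cost of the epistemic learner. Simulate it, maintaining $H$. At each example query, draw $\lceil\varepsilon^{-1}\ln(q/\delta)\rceil$ examples. Return one that $H$ does not entail; if there is none, stop and output $H$. The simulated run is legal, so it has at most $q$ example queries. The output is sound and has size at most $q(M+1)$. At each example query, the probability of stopping with $D(H)<1-\varepsilon$ is at most $\delta/q$.

For (4)$\Rightarrow$(5), run the weak learner with $D$ uniform on $S$, cutting it off if it exceeds its bound $q$. Then query every element of its output. This costs at most $2q$. With probability at least $1/q$, the confirmed queries entail at least a $1/q$ fraction of $S$. So $p=2q^2$ satisfies Definition 3. ∎

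*Remark 1.* The output in Definition 2 must be both sound and a small set of axioms. Without soundness, every framework would satisfy (3): by Occam's razor [5], it suffices to output a target of size at most $N$ that entails a large enough sample.

Hanneke et al. [9] keep soundness but allow arbitrary sets as hypotheses. Their condition asks for polynomially many membership queries after which every consistent target entails a given positive sample $S$. For targets of size at most $N$, the framework of Proposition 1 meets it: query all $x_u\in S$, and $N+1$ of the $y_u\in S$, or all of them if there are fewer. Yet this framework is not polynomial query epistemically learnable.

Algorithm 1 spends exponential time between queries. The next result shows that no polynomial time construction can replace it in general. The proof, given in Appendix A, adapts ideas of Blum [4] and of Angluin and Kharitonov [2].

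**Theorem 2.** *If one-way functions exist, some framework has a polynomial time sound PAC learner but is not polynomial time epistemically learnable.*

## 4 The number of example queries

We first show that Theorem 1(6) is optimal up to a constant factor, including its dependence on the degree of the polynomial. The fragment $\mathcal{EL}_{\sf lhs}$ allows only concept names on the right-hand side of inclusions. It satisfies the conditions of Theorem 1 (see Section 5). The adversary below is of the kind used for monotone DNF in [6].

**Theorem 3.** *There is $\gamma>0$ such that the following holds for every $d\ge1$. Every epistemic learner for $\mathcal{EL}_{\sf lhs}$ with cost $O((n+m)^d)$ can be forced to ask at least $\gamma n/(d\log n)$ example queries, on targets of arbitrarily large size $n$.*

*Proof.* Use the signature $\{A,B,r,s\}$, and let $\tau$ be a fixed tautology mentioning all four symbols. Take a large integer $t$ and put $k=\lceil(d+1)\log t\rceil$. For $W\subseteq\{r,s\}^k$, let
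$$l_W=\{\tau\}\cup\{\exists w.A\sqsubseteq B\mid w\in W\}.$$
View a concept $C$ as a labelled tree. The left-hand sides $\exists w.A$ do not mention $B$. Hence, for a concept name $E$, we have $l_W\models C\sqsubseteq E$ iff one of the following holds:

- $E$ labels the root of $C$;
- $E=B$, and some $w\in W$ labels a path from the root to a node labelled $A$.

A query $C\sqsubseteq E$ *touches* the words of length $k$ that label paths from the root of $C$. Their number is at most the size of the query.

Start with $W=\emptyset$ and answer membership queries according to $l_W$. For each of the first $t$ example queries, choose an untouched word $w\notin W$, return $\exists w.A\sqsubseteq B$, and add $w$ to $W$. This example is new, because the previous $l_W$ entails the memory but not the example. Since $w$ is untouched, all earlier answers remain correct.

At each moment the run is thus legal for a target of size $O(tk)$, with examples of size $O(k)$. Its cost is $O((tk)^d)=o(t^{d+1})$. Since $2^k\ge t^{d+1}$, a suitable $w$ always exists when $t$ is large. The final target has size $n$ with $t\le n=O(tk)$. Therefore $k=O(d\log n)$ and $t=\Omega(n/(d\log n))$, with absolute constants. ∎

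Particular frameworks may need far fewer examples. To cover them, we compare example queries with the most permissive form of equivalence query.

An *unrestricted learner* is an exact learner that may submit any decidable set $f\subseteq X$ as a hypothesis, at cost 1. The answer is an example on which $f$ and $\{x\mid l\models x\}$ differ, or 'yes' if there is none. Counterexamples of both signs count towards its budget. One such query simulates an example query, by taking $f=\{x\mid H\models x\}$. The converse almost holds. As in [10,11], the proof runs a learner against a set that need not come from a target.

**Theorem 4.** *Let $\mathfrak F$ satisfy the conditions of Theorem 1. Suppose a polynomial query unrestricted learner asks at most $e(l)$ equivalence queries on each target $l$. Then some polynomial query epistemic learner asks at most $e(l)+\log n$ example queries.*

*Proof.* Let $\mathcal A$ be a polynomial query epistemic learner, and let $\mathcal B$ be the unrestricted learner. Run $\mathcal B$ and pass on its membership queries. When it submits $f$, proceed as follows.

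1. Put $M=m^2$, where $m$ refers to the real example oracle. Query every example of size at most $\log M$.
2. Start a fresh copy of $\mathcal A$ with its own simulated memory $H'$, and pass on its membership queries. Whenever it asks for an example, search for $x\in f$ with $|x|\le M$ and $H'\not\models x$.
   - If there is none, go to Step 3.
   - Otherwise query $x$. If it is confirmed, hand it to the copy and continue. If it is rejected, abandon the copy and return $x$ to $\mathcal B$ as a counterexample.
3. Ask a real example query. Halt on 'you finished'. If the returned example has size at most $M$, give it to $\mathcal B$ as a counterexample. Otherwise go back to Step 1.

The copy in Step 2 performs a legal run for $l$, with examples of size at most $M$. So this step ends after a cost polynomial in $n$ and $M$.

On entering Step 3, we have $H'\subseteq H$, and $H'$ entails every element of $f$ of size at most $M$. A returned example of size at most $M$ is therefore positive and outside $f$, so it is a counterexample. As in Lemma 3, longer examples are returned fewer than $\log n$ times in the whole run. Every other example query either halts the run or settles an equivalence query of $\mathcal B$. This gives the bound $e(l)+\log n$.

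The run halts at the latest when $\mathcal B$ submits a correct hypothesis. All counterexamples given to $\mathcal B$ have size at most $m^2$. Hence its cost, including its number of equivalence queries, is polynomial in $n$ and $m$ at every step. So is the cost of the simulation. ∎

## 5 Learning $\mathcal{EL}$ with few examples

For a description logic $\mathcal L$, let $\mathfrak F(\mathcal L)$ have the $\mathcal L$ inclusions as examples and finite sets of them as targets, with the signature given to the learner. The fragment $\mathcal{EL}_{\sf rhs}$ allows only concept names on the left-hand side. We use two results of Konev et al. [12], who also define the DL-Lite dialects below.

- $\mathfrak F(\mathcal{EL})$ is not polynomial query exactly learnable.
- For $\mathcal L$ among $\mathcal{EL}_{\sf lhs}$, $\mathcal{EL}_{\sf rhs}$, $\text{DL-Lite}^\exists_{\mathcal R}$ and $\text{DL-Lite}^\exists_{\mathcal R,\sf horn}$, the framework $\mathfrak F(\mathcal L)$ has a polynomial query exact learner whose hypotheses are always sound.

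These results measure size in symbols. Encoding names by their position in the signature, an ontology of $z$ symbols has between $z$ and $O(z\log z)$ bits. The same logarithmic overhead applies to examples, so polynomial learnability is unaffected.

**Theorem 5.** *$\mathfrak F(\mathcal{EL})$ has no weak sound PAC learner and no summariser, regardless of running time. For each of the four other logics and every integer $c\ge 1$, there is a polynomial query epistemic learner that asks $O(z/c+\log z)$ example queries on targets of $z$ symbols. The implied constant does not depend on $c$.*

*Proof.* An exact$^+$ learner is in particular an exact learner. So $\mathfrak F(\mathcal{EL})$ fails condition (1) of Theorem 1, and hence fails (4) and (5). A learner with sound hypotheses receives only positive counterexamples. So the other four frameworks satisfy (1), and hence (6). Finally, $n/\log n=O(z)$ and $\log n=O(\log z)$. ∎

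The first statement strengthens the negative result for $\mathcal{EL}$ in [14]. Polynomially many queries cannot in general produce a confirmed $\mathcal{EL}$ ontology that accounts for even an inverse polynomial fraction of a given list of true inclusions.

## 6 Discussion

In terms of queries, the whole difficulty of epistemic learning lies in finding short true statements from which many given true statements follow. Once this is possible in a weak sense, adversarial examples, determinism and complete identification cost only a polynomial overhead. The expert then has to volunteer only $O(n/\log n)$ statements.

For polynomial time, we have corrected the equivalence of [14] but not strengthened it. Theorem 2 rules out a general passage from sound PAC learning if one-way functions exist. Its framework is artificial, and we leave open whether such a passage exists for natural ontology languages. We also do not know whether polynomial time learners for $\mathcal{EL}_{\sf lhs}$ and $\mathcal{EL}_{\sf rhs}$ can attain the bound of Theorem 5.

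## A Proof of Theorem 2

If one-way functions exist, there is a signature scheme that is existentially unforgeable under adaptive chosen-message attacks [15]. That is, consider a probabilistic polynomial time algorithm that is given a verification key and may request signatures. It has only negligible probability of producing a valid signature for a message it has not had signed.

*The framework.* Let $v$ be a verification key and $a$ a $k$-bit string, read as a number with $1\le a<2^k$. Let $\theta_{v,a}$ be the standard polynomial size propositional formula stating that the variables $P_{v,k,1},\dots,P_{v,k,k}$ encode a number that is at least $a$. The set $X$ consists of the formulas
$$\theta_{v,a}\wedge(Q_{v,a,\sigma}\vee\neg Q_{v,a,\sigma})$$
in which $\sigma$ is a valid signature of $a$ under $v$. The targets are all finite subsets of $X$. Call $(v,k)$ the *block* of such an example and $a$ its *value*.

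Different blocks use disjoint variables. The all-true assignment satisfies every example, and no example is a tautology. So $h\models x$ iff $h$ contains an example in the block of $x$ whose value is at least that of $x$.

*A sound PAC learner.* Draw $\lceil(N/\varepsilon)\ln(N/\delta)\rceil$ examples and output them. This takes polynomial time, and the output is sound.

The positive examples lie in at most $N$ blocks. For a block of probability at least $\varepsilon/N$, let $a$ be maximal such that its examples of value at least $a$ have probability at least $\varepsilon/N$. The sample contains one of these examples, except with probability at most $\delta/N$. In that case, the examples of the block that the sample does not entail have probability less than $\varepsilon/N$. Summing over all blocks, the error is at most $\varepsilon$ with probability at least $1-\delta$.

*No polynomial time epistemic learner.* Suppose $\mathcal A$ is such a learner. A forger, given a key $v$ for security parameter $k$, simulates $\mathcal A$ on a target consisting of one example with block $(v,k)$ and value $2^k-1$. The forger does not need to know the signature in this example. If $i$ examples have been returned so far, it answers as follows.

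- A membership query from another block is rejected.
- A membership query from block $(v,k)$ with value at most $i$ is confirmed.
- A membership query from block $(v,k)$ with value greater than $i$ contains a valid signature for an unsigned message. The forger outputs it and stops.
- For an example query, the forger requests a signature of $i+1$ and returns the corresponding example.

These answers are legal while $i<2^k-1$. The target and all returned examples have size polynomial in $k$, so the run of $\mathcal A$ has only polynomially many steps. For large $k$, the counter $i$ therefore never reaches $2^k-1$. The learner is never told 'you finished', so it cannot halt. Thus the simulation must end in the third case, and the forger succeeds for all large $k$. This contradicts unforgeability. ∎
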